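# Nearly Parametric Minimax Operator Learning for Shape-Holomorphic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holomorphic operators can be learned from noisy data at algebraic rates, and Hoang, Wang and Zech recently proved that the known exponents are minimax optimal under holomorphy alone. We show that one further property of elliptic solution operators removes this barrier: holomorphic dependence on $C^1$ deformations of the physical domain. For the class of all nonlinear operators with this property, the minimax mean squared error is
$$n^{-1}\exp\Big(\Theta\Big(\frac{\log n\,\log\log\log n}{\log\log n}\Big)\Big)=n^{-1+o(1)},$$
both under random design and in Gaussian white noise. The upper bound holds in every spatial dimension and for every design on a Hölder ball of any positive order. The lower bound holds for the usual random Fourier series designs. We also determine the order of the logarithm of the optimal error for exact data, which decays faster than every power of $n$. If holomorphy in the deformation is weakened to any Gevrey class, an algebraic loss returns. The results apply to Darcy flow and to a semilinear equation, with estimators that do not use the equation.

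**Keywords:** operator learning, shape holomorphy, minimax estimation, metric entropy, parametric partial differential equations

## 1 Introduction

A surrogate for the coefficient-to-solution map of a partial differential equation (PDE) is trained on finitely many solutions, and the basic statistical problem is to determine how many are needed. Let $G_0:\mathcal X\to\mathcal Y$ be an unknown map into a Hilbert space, let $\gamma$ be a probability measure on $\mathcal X$, and fix $\sigma>0$. In the *random design model* one observes
$$X_i\overset{\text{i.i.d.}}{\sim}\gamma,\qquad Y_i=G_0(X_i)+\sigma\mathbb W_i,\qquad i=1,\dots,n,\tag{1.1}$$
with independent white noises $\mathbb W_i$ on $\mathcal Y$. In the *operator white noise model* of [15] one observes
$$\mathbb Y=G_0+\sigma n^{-1/2}\mathbb W,\tag{1.2}$$
with a white noise $\mathbb W$ on $L^2(\gamma,\mathcal Y)$. In either model the minimax risk of a class $\mathcal M$ is
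$$R_n(\mathcal M)=\inf_{\widehat G}\sup_{G_0\in\mathcal M}\mathbb E_{G_0}\|\widehat G-G_0\|^2_{L^2(\gamma,\mathcal Y)}.$$

Hoang, Wang and Zech [15] proved that $R_n=n^{-2\kappa/(2\kappa+1)+o(1)}$ for a class of holomorphic operators, where $\kappa$ is determined by the smoothness of inputs and outputs. For three-dimensional Darcy flow with coefficients whose Fourier modes decay like $|\xi|^{-6}$, this gives $n^{-4/7+o(1)}$. The exponent deteriorates for rougher coefficients and in higher dimensions. They point out that a better rate needs more structure than membership in their class. This leads to the following question.

> Is the algebraic loss inherent in learning such solution operators, or do they share a further regularity property, stated without reference to an equation, that removes it?

We show that there is such a property. Holomorphy treats the input as an abstract vector and ignores that it is a function on a physical domain. A change of spatial coordinates turns an elliptic equation into another elliptic equation, and the solution depends holomorphically on that change. This is called *shape holomorphy*. It is normally used when the domain is uncertain. Here the domain is fixed, and the estimator never sees deformed data.

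### 1.1 Main Results

**Shape-holomorphic operators.** For a vector field $v$ on the torus $\mathbb T^d$, write $\phi_v=\mathrm{id}+v$. The class $\mathcal S$ of Definition 2.1 consists of the operators $G$ for which
$$(a,v)\mapsto G(a\circ\phi_v^{-1})\circ\phi_v$$
has a bounded holomorphic extension in $(a,v)\in C^0\times C^1$, and whose outputs have some extra Sobolev regularity. The inputs range over a bounded subset $\mathcal K$ of a Hölder space.

**Minimax rates.** Set
$$\omega(x)=\frac{\log x\,\log\log\log x}{\log\log x}.$$

**Theorem 1.1 (Informal).** *In both models, for every design $\gamma$ on $\mathcal K$ and all large $n$,*
$$R_n(\mathcal S)\le n^{-1}e^{C\omega(n)}.$$
*If $\gamma$ is the law of a Fourier series with independent uniform coefficients of algebraic decay, then also*
$$R_n(\mathcal S)\ge n^{-1}e^{c\,\omega(n)}.$$

The precise statements are Theorems 4.2 and 5.2. Smoothness and dimension affect only the constants $c,C>0$ and how large $n$ must be.

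**Complements.** We prove three further results.

- From $n$ exact evaluations, the optimal error, uniformly over $\mathcal K$, is $n^{-\Theta(\log\log n/\log\log\log n)}$ (Theorem 5.3).
- If the dependence on $v$ is only Gevrey of order $1+\delta$, the risk is at least $n^{-1+c\delta}$ (Theorem 4.3).
- If the operator also depends on an unobserved coefficient field of smoothness $\varsigma$, the rate for $L^2$ outputs is the classical $n^{-2\varsigma/(2\varsigma+d)}$ (Theorem 5.4).

In the Darcy example of [15], the rate becomes $n^{-1+\tau}$ for every $\tau>0$ (Section 6).

**Method.** The $m$-th Taylor coefficient of $G$ is a function of $m+1$ points of the torus. Shape holomorphy makes it analytic along every motion of these points that is induced by a $C^1$-small deformation. Accuracy $\varepsilon$ involves polynomially many configurations of points. We show that they fall into only $\varepsilon^{-o(1)}$ classes modulo such deformations and relabelling. On each class, one polynomial with $\varepsilon^{-o(1)}$ coefficients suffices.

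### 1.2 Related Literature

**Approximation theory.** Holomorphy gives algebraic approximation rates [8, 14], which cannot be improved to superalgebraic ones on the corresponding classes [1]. See also [19] for Kolmogorov widths of holomorphic images. Shape holomorphy was developed for uncertain domains [9, 12], and gives algebraic rates when the shape is the input of the operator [13]. Exponential expression rates are known for analytic inputs [22]. Other work emulates a numerical solver inside a network [11, 18], which uses the form of the equation. Describing operators through their behaviour under changes of coordinates is in the spirit of commutator characterizations of pseudodifferential operators [3].

**Statistical learning theory.** Lipschitz operators cannot be learned at algebraic rates; see [6, 20]. Holomorphic operators have been treated by least squares [23], Bayesian methods [24] and kernel methods [2]. The closest work is [15], from which we take the observation models and the main example. The survey [6] asks for scientifically relevant classes with good minimax complexity. For *linear* operators, elliptic or pseudodifferential structure is known to allow very fast learning [5, 7, 25]. We are not aware of a corresponding theorem for a regularity class of nonlinear operators on inputs of finite smoothness.

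Stability under deformations is an established prior in learning theory [4, 21]. Our expansions on cells of configurations extend the idea of the fast multipole method [10] to an unbounded number of points. The counting lemma is related to metric compression [16]. The statistical tools in Sections 4 and 5 are standard.

### 1.3 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the Euclidean norm, $|x|_{\mathbb T}=\operatorname{dist}(x,\mathbb Z^d)$, and $\mathbf e_k$ for the unit vectors. Sobolev norms are $\|u\|_{H^t}^2=\sum_\xi(1+|\xi|^2)^t|\hat u(\xi)|^2$. Throughout,
$$\mathcal X=C(\mathbb T^d;\mathbb R^p),\qquad \mathcal Y=H^{t_0}(\mathbb T^d),\qquad t_0\ge0,$$
and $\|a\|_\infty$ is the maximum over points and components. A subscript $\mathbb C$ denotes complexification.

For operators, $\|G\|_{\infty,\mathcal Y}=\sup_{a\in\mathcal K}\|G(a)\|_{\mathcal Y}$. Covering numbers $N(\varepsilon,\cdot,\cdot)$ use centres in the covered set. Constants $c,C>0$ depend only on the fixed data of the class and the model, and may change from line to line. Note that $\omega(x^c)\simeq\omega(x)=o(\log x)$.

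## 2 A Class of Shape-Holomorphic Maps

### 2.1 Definition of $\mathcal S$

Fix $\vartheta\in(0,1)$ and a compact set $\mathcal K\subset\mathcal X$ with $\|a\|_{C^\vartheta}\le R$ on $\mathcal K$. To allow boundary value problems, also fix a finite, possibly empty, set $\mathcal P\subset\mathbb T$ of dyadic rationals. Let
$$\mathcal V=\{v\in C^1(\mathbb T^d;\mathbb R^d):\ v_k(x)=0\text{ whenever }x_k\in\mathcal P,\ k=1,\dots,d\},$$
with norm $\|v\|_{\mathcal V}=\max\{\|v\|_\infty,\|Dv\|_\infty\}$, using the Euclidean and operator norms pointwise. If $\|v\|_{\mathcal V}<1$, then $\phi_v$ is a diffeomorphism that maps each hyperplane $\{x_k=b\}$, $b\in\mathcal P$, onto itself.

**Definition 2.1.** Let $0<r\le1/8$, $L>0$ and $\beta>t_0$. The class $\mathcal S=\mathcal S(\mathcal K;r,L,\beta)$ consists of the maps $G$ from the $r$-neighbourhood of $\mathcal K$ to $L^2(\mathbb T^d)$ with the following properties.

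(i) For each $\bar a\in\mathcal K$ there is a holomorphic map
$$\Gamma:\{(a,v)\in\mathcal X_{\mathbb C}\times\mathcal V_{\mathbb C}:\|a-\bar a\|_\infty<r,\ \|v\|_{\mathcal V}<r\}\to L^2_{\mathbb C}(\mathbb T^d),$$
bounded by $L$, such that
$$\Gamma(a\circ\phi_v,v)=G(a)\circ\phi_v\tag{2.1}$$
whenever $(a,v)$ and $(a\circ\phi_v,v)$ are real points of its domain.

(ii) $\|G(a)\|_{H^\beta}\le L$ for all $a\in\mathcal K$.

Scalar functionals are included as operators whose values are constant functions. The next assumption is used only for lower bounds.

**Assumption 2.2.** The measure $\gamma$ is supported on $\mathcal K$, and the first component of $X\sim\gamma$ has the law of
$$a_*+\sum_{j\ge1}c_j\lambda_je_j,\qquad c_j\overset{\text{i.i.d.}}{\sim}\operatorname{Unif}[-1,1],\qquad\lambda_j\simeq j^{-s},\quad s>1.$$
Here $a_*$ is fixed, and $(e_j)$ is the real orthonormal Fourier basis, ordered by the maximum norm of the frequency.

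The series is uniformly bounded in $C^\vartheta$ for $\vartheta<\min\{1,d(s-1)\}$. This is the design in the Darcy example of [15].

### 2.2 Approximation Rates

The following theorem is the main step of the paper.

**Theorem 2.3.** *For all small $\varepsilon>0$ there is a linear space $V_\varepsilon$ of bounded Borel maps $\mathcal K\to\mathcal Y$ such that*
$$\dim V_\varepsilon\le e^{C\omega(1/\varepsilon)},\qquad\sup_{G\in\mathcal S}\inf_{E\in V_\varepsilon}\|G-E\|_{\infty,\mathcal Y}\le\varepsilon.$$

The proof uses integers $\ell_*\le J_0\le J$. Put $K=2^{\ell_*}$ and
$$\|v\|_K=\max\{K\|v\|_\infty,\|Dv\|_\infty\}.$$
A *configuration* $\mathbf x$ of order $m\ge0$ is a tuple of points $x_0,\dots,x_m\in\mathbb T^d$ with *labels* $(\ell_i,\iota_i)$. The levels $\ell_i\ge\ell_*$ are integers, the components $\iota_i$ lie in $\{1,\dots,p\}$, and
$$(\ell_0,\iota_0)=(J_0,1),\qquad\ell_1+\dots+\ell_m\le J.$$
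In particular $m\le J/\ell_*$. For $\zeta\in(\mathbb R^d)^{m+1}$, the configuration $\mathbf x+\zeta$ has points $x_i+\zeta_i$ and the same labels.

**Lemma 2.4 (Counting configurations).** *For all large $\ell_*$ there is a set $\mathcal R$ of configurations with*
$$\log|\mathcal R|\le C\Big(K^d+\frac{J\log\ell_*}{\ell_*}\Big)$$
*and the following property. Every configuration $\mathbf x$ equals $\mathbf y+\zeta$, up to a permutation of the indices $1,\dots,m$, where $\mathbf y\in\mathcal R$ and*
$$\zeta_i=v(y_i)+\theta_i,\qquad v\in\mathcal V,\qquad|\theta_i|\le\sqrt d\,2^{-\ell_i},\tag{2.2}$$
*with $\|v\|_K\le C/\ell_*$. One can choose $\mathbf y=\mathbf y(\mathbf x)$ and $\zeta=\zeta(\mathbf x)$ measurably.*

Let $\mathcal T_K\subset\mathcal X$ be the trigonometric polynomials of degree at most $K$ in each variable. Let $\Sigma_K:\mathcal X\to\mathcal T_K$ be the tensor Fejér mean. It is a contraction on $\mathcal X$ and on $C^\vartheta$, and $\|a-\Sigma_Ka\|_\infty\le CK^{-\vartheta}$ on $\mathcal K$. Let $P_\ell$ be convolution with the entire periodic function
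$$\varphi_\ell(z)=2^{d\ell}\sum_{j\in\mathbb Z^d}\exp\big(-\pi4^\ell(z-j)\cdot(z-j)\big).$$
Its multiplier is $\exp(-\pi4^{-\ell}|\xi|^2)$, so $P_{\ell-1}=P_\ell^4$.

Given $G\in\mathcal S$, $\bar a\in\mathcal K$ and $w\in\mathcal T_K$ with $\|w\|_\infty<r/4$, define for large $\ell_*$
$$F(w,\mathbf x)=\frac1{m!}\int_{\mathbb T^d}D^mG(\Sigma_K\bar a+w)[\psi_1,\dots,\psi_m](x)\,\varphi_{J_0}(x-x_0)\,dx,\qquad\psi_i=\varphi_{\ell_i}(\cdot-x_i)\mathbf e_{\iota_i}.$$
This is invariant under permutations of the labelled points $1,\dots,m$.

**Lemma 2.5 (Local polynomial approximation).** *There is $\eta>0$ such that the following holds for all large $\ell_*$. For every $G$, $\bar a$, configuration $\mathbf y$ and $T\in\mathbb N$, there is a polynomial $\Pi_{\mathbf y}$ of degree at most $T$ on $\mathcal T_K\times(\mathbb R^d)^{m+1}$ with*
$$|F(w,\mathbf y+\zeta)-\Pi_{\mathbf y}(w,\zeta)|\le e^{CJ}2^{-T}$$
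*whenever $\|w\|_\infty\le r/8$ and $\zeta$ satisfies (2.2) with $\|v\|_K\le\eta$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 2.3.* Put $\Lambda=\log(1/\varepsilon)$ and $\ell_*=\lfloor\log_2\Lambda/(2d)\rfloor$, so that $K^d\le\sqrt\Lambda$. Partition $\mathcal K$ into finitely many Borel sets, each within distance $r/8$ of some $\bar a\in\mathcal K$. Their number does not depend on $\varepsilon$, so it suffices to treat one of them.

*Step 1: decomposing the input.* For $a$ in this set, let
$$q=\Sigma_Ka,\qquad w=\Sigma_K(a-\bar a),\qquad b_{\ell_*}=a-q,\qquad b_\ell=(I-P_\ell^3)(a-q)\quad(\ell>\ell_*).$$
Then $\|w\|_\infty\le r/8$. Since $\|a-q\|_{C^\vartheta}\le2R$, we have $\|b_\ell\|_\infty\le C2^{-\vartheta\ell}\le1$ for small $\varepsilon$. Telescoping gives $a=q+\sum_{\ell\ge\ell_*}P_\ell b_\ell$.

*Step 2: truncation.* For $|z|\le2^{\vartheta/2}$ and small $\varepsilon$, we have $\sum_\ell\|z^\ell P_\ell b_\ell\|_\infty\le r/2$ and $\|q-\bar a\|_\infty\le r/4$. Hence
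$$z\mapsto\Gamma\Big(q+\sum_{\ell\ge\ell_*}z^\ell P_\ell b_\ell,\,0\Big)$$
is holomorphic and bounded by $L$ on this disc. Its value at $z=1$ is $G(a)$. The value at $z=1$ of its Taylor polynomial of degree $J$ is
$$G_J(a)=\sum_{m\ge0}\frac1{m!}\sum_{\ell_1+\dots+\ell_m\le J}D^mG(q)[P_{\ell_1}b_{\ell_1},\dots,P_{\ell_m}b_{\ell_m}].$$
By Cauchy's estimate, $\|G(a)-G_J(a)\|_{L^2}\le C2^{-\vartheta J/2}$. Writing each convolution as an integral gives
$$P_{J_0}G_J(a)(x_0)=\sum_{m,\ \text{labels}}\int F(w,\mathbf x)\prod_{i=1}^mb_{\ell_i}^{\iota_i}(x_i)\,dx_1\cdots dx_m,\tag{2.3}$$
where $b^\iota$ is the $\iota$-th component of $b$. The sum has at most $\sum_m\binom Jmp^m=(1+p)^J$ terms.

*Step 3: replacing the kernels.* Define $\widetilde G(a)(x_0)$ by the right side of (2.3), with $F(w,\mathbf x)$ replaced by $\Pi_{\mathbf y(\mathbf x)}(w,\zeta(\mathbf x))$. For small $\varepsilon$ we have $C/\ell_*\le\eta$, so the two lemmas give
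$$\|P_{J_0}G_J(a)-\widetilde G(a)\|_{L^\infty}\le e^{CJ}2^{-T}.$$
The multiplier of $P_{J_0}$ shows that
$$\|I-P_{J_0}^2\|_{H^\beta\to\mathcal Y}\le C2^{-J_0\min\{2,\beta-t_0\}},\qquad\|P_{J_0}\|_{L^2\to\mathcal Y}\le C2^{t_0J_0}.$$
Therefore
$$\|G(a)-P_{J_0}\widetilde G(a)\|_{\mathcal Y}\le C2^{-J_0\min\{2,\beta-t_0\}}+C2^{t_0J_0}\big(2^{-\vartheta J/2}+e^{CJ}2^{-T}\big).$$
Choose $J_0$, then $J$, then $T$ as sufficiently large constant multiples of $\lceil\Lambda\rceil$. The right side is then at most $\varepsilon$.

*Step 4: dimension.* The map $P_{J_0}\widetilde G$ is a linear combination of the maps
$$a\mapsto P_{J_0}\Big[x_0\mapsto\sum_{\text{labels}}\int\mathbf 1_{\{\mathbf y(\mathbf x)=\mathbf y\}}\,\mu(w,\zeta(\mathbf x))\prod_{i=1}^mb^{\iota_i}_{\ell_i}(x_i)\,dx_1\cdots dx_m\Big],\tag{2.4}$$
where $\mathbf y\in\mathcal R$ has order $m$ and $\mu$ is a monomial of degree at most $T$. These maps are bounded and Borel, and they do not depend on $G$.

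Lemma 2.4 gives $\log|\mathcal R|\le C\omega(1/\varepsilon)$. The monomials have $p(2K+1)^d+d(m+1)\le n_0$ variables, where $n_0=\lceil C\Lambda/\log\Lambda\rceil$. Their number is at most
$$\binom{T+n_0}{n_0}\le\big(e(1+T/n_0)\big)^{n_0}\le e^{C\omega(1/\varepsilon)}.\qquad\square$$

## 3 Metric Entropy Upper and Lower Bounds

### 3.1 Metric Entropy Upper Bounds

**Proposition 3.1.** *For small $\varepsilon$, we have $\log N(\varepsilon,\mathcal S,\|\cdot\|_{\infty,\mathcal Y})\le e^{C\omega(1/\varepsilon)}$.*

*Proof.* The class lies within $\varepsilon/4$ of the ball of radius $L+1$ in $V_{\varepsilon/4}$. This ball has an $\varepsilon/4$-net with at most $(C/\varepsilon)^{\dim V_{\varepsilon/4}}$ elements. Moving the centres into $\mathcal S$ at most doubles the covering radius. $\square$

### 3.2 Metric Entropy Lower Bounds

The lower bounds of [15] come from affine maps. Here we use polynomials of growing degree, built from chains of convolutions. They depend only on the first component of the input, which we again call $a$.

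For integers $2\le A\le m$, put $S=4mA+1$ and
$$\Theta(z)=\Big(\frac1S\sum_{|j|\le2mA}e^{2\pi ijz_1}\Big)\prod_{k=1}^d\cos^{2S^2}(\pi z_k).$$
For each word $\nu\in\{1,\dots,A\}^m$, define the real functional
$$g_\nu(a)=\int\prod_{j=1}^m\Theta\Big(x_j-x_{j-1}-\frac{\nu_j}S\mathbf e_1\Big)\prod_{j=0}^ma(x_j)\,dx_0\cdots dx_m.\tag{3.1}$$

**Lemma 3.2.** *There is $C$, independent of $A$ and $m$, with the following properties.*

(i) *There are entire functions $\Gamma_\nu$ with $\Gamma_\nu(a\circ\phi_v,v)=g_\nu(a)$ for all real $a,v$ with $\|v\|_{\mathcal V}\le1/2$. They satisfy*
$$|\Gamma_\nu(a,v)|\le\exp\big(Cm(1+\rho^2A^2)\big)$$
*for all complex $a,v$ with $\|a\|_\infty\le R+1$, $\|v\|_{\mathcal V}\le1/2$ and $\|\operatorname{Im}v\|_{\mathcal V}\le\rho\le1/8$.*

(ii) *Under Assumption 2.2, $\sum_\nu|h_\nu|\le m^{Cm}\big\|\sum_\nu h_\nu g_\nu\big\|_{L^2(\gamma)}$ for all real $h_\nu$.*

The proof is in Appendix B.

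**Proposition 3.3.** *Let Assumption 2.2 hold. There is $C_*$ such that, for all large $m$, the class $\mathcal S$ contains the centred $L^2(\gamma)$-ball of radius $m^{-C_*m}$ in a space $W_m$ of functionals with $\dim W_m\ge(\log m)^{m/2}$. Consequently, for small $\varepsilon$,*
$$\log N(\varepsilon,\mathcal S,\|\cdot\|_{L^2(\gamma,\mathcal Y)})\ge e^{c\,\omega(1/\varepsilon)}.$$

*Proof.* Take $A=\lceil\sqrt{\log m}\,\rceil$ and $W_m=\operatorname{span}\{g_\nu\}$. By Lemma 3.2(ii), this space has dimension $A^m$ in $L^2(\gamma)$. By part (i) with $\rho=1/8$, we have $|\Gamma_\nu|\le m^{Cm}$ on the domains in Definition 2.1. Thus $g\in W_m$ has an extension bounded by $m^{2Cm}\|g\|_{L^2(\gamma)}$. This proves the first claim.

Now take the largest $m$ with $m^{-C_*m}\ge2\varepsilon$, so that $m\simeq\log(1/\varepsilon)/\log\log(1/\varepsilon)$. By volume comparison, the covering number is at least $2^{\dim W_m}$. $\square$

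## 4 Information-Theoretic Lower Bounds

**Lemma 4.1.** *Suppose $\mathcal M$ contains the centred ball of radius $\varepsilon$ in an $N$-dimensional subspace of $L^2(\gamma,\mathcal Y)$. Then, in both models,*
$$R_n(\mathcal M)\ge\tfrac14\min\{\varepsilon^2,\sigma^2N/(4n)\}.$$

*Proof.* Let $E_1,\dots,E_N$ be an orthonormal basis of the subspace, and let $h^2=\min\{\varepsilon^2/N,\sigma^2/(4n)\}$. All the points $h\sum_i\pm E_i$ belong to $\mathcal M$. In both models, the Kullback–Leibler divergence between the laws under $G$ and $G'$ is $n\|G-G'\|^2_{L^2(\gamma,\mathcal Y)}/(2\sigma^2)$.

For neighbouring vertices this is at most $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Under the uniform prior, each sign is therefore estimated wrongly with probability at least $1/4$. Each wrong sign costs at least $h^2$. This is Assouad's argument [26, Chapter 2]. $\square$

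**Theorem 4.2.** *Under Assumption 2.2, $R_n(\mathcal S)\ge n^{-1}e^{c\,\omega(n)}$ in both models for all large $n$.*

*Proof.* Take the largest $m$ with $m^{C_*m}\le n^{1/4}$. Then $m\simeq\log n/\log\log n$. Proposition 3.3 and Lemma 4.1 give
$$R_n(\mathcal S)\gtrsim\min\{n^{-1/2},\,n^{-1}(\log m)^{m/2}\},$$
and $m\log\log m\simeq\omega(n)$. $\square$

We next weaken the dependence on the deformation. For $\delta\in(0,1]$, define $\mathcal S^\delta$ as in Definition 2.1 with one change. The map $\Gamma$ is defined only for real $v$, is holomorphic in $a$ and smooth in $v$, and satisfies
$$\|D_v^j\Gamma(a,v)[u,\dots,u]\|_{L^2}\le Lr^{-j}(j!)^{1+\delta}\|u\|_{\mathcal V}^j,\qquad j\ge0,\ u\in\mathcal V.$$

**Theorem 4.3.** *Under Assumption 2.2, there is $c>0$ such that for each $\delta\in(0,1]$ and all large $n$, $R_n(\mathcal S^\delta)\ge n^{-1+c\delta}$ in both models.*

*Proof.* Take $A=\lfloor m^\delta\rfloor$. Lemma 3.2(i) and Cauchy's estimate with radius $\rho=1/(8A)$ give, for $\|u\|_{\mathcal V}=1$,
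$$|D_v^j\Gamma_\nu(a,v)[u,\dots,u]|\le e^{Cm}j!\,(8A)^j.$$
Since $m^j\le j!\,e^m$, we have $A^j\le(j!)^\delta e^m$. Also $8\le1/r$. By Lemma 3.2(ii), the class $\mathcal S^\delta$ therefore contains a ball of radius $m^{-Cm}$ in a space of dimension $A^m\ge m^{\delta m/2}$. Choose the largest $m$ with $m^{Cm}\le n^{1/4}$ and apply Lemma 4.1. $\square$

The functionals (3.1) are translation invariant. Hence holomorphy on supremum-norm neighbourhoods, translation invariance and Gevrey regularity under deformations, taken together, still leave an algebraic loss.

## 5 Upper Bounds for Least Squares and Interpolation

**Lemma 5.1.** *Let $\mathcal M$ be a class of Borel maps with $\|G\|_{\infty,\mathcal Y}\le L$. In both models, for every design on $\mathcal K$ and every $\varepsilon>0$,*
$$R_n(\mathcal M)\le4\varepsilon^2+\frac{16(\sigma^2+L^2)}n\log N(\varepsilon,\mathcal M,\|\cdot\|_{\infty,\mathcal Y}).$$

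*Proof.* Let $\mathcal N$ be a minimal $\varepsilon$-net. In model (1.1), let $\widehat G$ minimize $\sum_i\big(\|G(X_i)\|^2-2\langle Y_i,G(X_i)\rangle\big)$ over $\mathcal N$. With $\Delta_G=G-G_0$, it equivalently minimizes
$$Z_G=\sum_i\big(\|\Delta_G(X_i)\|_{\mathcal Y}^2-2\sigma\mathbb W_i(\Delta_G(X_i))\big).$$
Put $h=1/(4\sigma^2+4L^2)$. Integrating over the noise and using $e^{-x}\le1-x/2$ on $[0,1]$, we get
$$\mathbb Ee^{-hZ_G}\le\big(\mathbb Ee^{-h\|\Delta_G(X_1)\|^2/2}\big)^n\le\exp\big(-nh\|\Delta_G\|^2_{L^2(\gamma,\mathcal Y)}/4\big).$$
Summing over $\mathcal N$ and applying Jensen's inequality gives
$$\mathbb E\big[nh\|\Delta_{\widehat G}\|^2_{L^2(\gamma,\mathcal Y)}/4-hZ_{\widehat G}\big]\le\log|\mathcal N|.$$
Finally, $\mathbb EZ_{\widehat G}\le\min_{G\in\mathcal N}\mathbb EZ_G\le n\varepsilon^2$.

In model (1.2), minimize $\|G\|^2-2\mathbb Y(G)$ and use $Z_G=n\|\Delta_G\|^2-2\sigma\sqrt n\,\mathbb W(\Delta_G)$, which satisfies the same bounds. $\square$

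**Theorem 5.2.** *For every design on $\mathcal K$, $R_n(\mathcal S)\le n^{-1}e^{C\omega(n)}$ in both models for all large $n$. The constant does not depend on the design.*

*Proof.* Combine Lemma 5.1 and Proposition 3.1 with $\varepsilon=n^{-1/2}$. $\square$

In model (1.1) the estimator does not use $\gamma$. In model (1.2) one can instead project $\mathbb Y$ orthogonally onto $V_\varepsilon$. This linear estimator has risk at most $\varepsilon^2+\sigma^2\dim V_\varepsilon/n$.

For exact data, let $\mathcal E_n$ be the infimum, over inputs $a_1,\dots,a_n\in\mathcal K$ and maps $\mathcal A$, of
$$\sup_{G\in\mathcal S}\|G-\mathcal A(G(a_1),\dots,G(a_n))\|_{\infty,\mathcal Y}.$$

**Theorem 5.3.** *For large $n$, a linear method achieves $\mathcal E_n\le n^{-c\log\log n/\log\log\log n}$. If $\mathcal K$ supports a design as in Assumption 2.2, then $\mathcal E_n\ge n^{-C\log\log n/\log\log\log n}$.*

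*Proof.* Let $\log(1/\varepsilon)=c\log n\log\log n/\log\log\log n$. Then $\omega(1/\varepsilon)\sim c\log n$, so $N=\dim V_\varepsilon\le n$ if $c$ is small. Fix a basis $(B_j)$ of $V_\varepsilon$. Choose $a_i\in\mathcal K$ and unit vectors $u_i\in\mathcal Y$ so that $|\det(\langle B_j(a_i),u_i\rangle)_{i,j\le N}|$ is at least half its supremum.

By Cramer's rule, the basis $(E_i)$ dual to these $N$ functionals satisfies $\|E_i\|_{\infty,\mathcal Y}\le2$. The interpolant $\sum_i\langle G(a_i),u_i\rangle E_i$ reproduces $V_\varepsilon$, so its error is at most $(1+2N)\varepsilon$. This proves the upper bound.

For the lower bound, take the smallest $m$ with $(\log m)^{m/2}>n$, so that $m\simeq\log n/\log\log\log n$. For any $n$ inputs, some $g\in W_m$ with $\|g\|_{L^2(\gamma)}=m^{-C_*m}$ vanishes at all of them. The operators $\pm g\in\mathcal S$ give the same data, so $\mathcal E_n\ge m^{-C_*m}$. $\square$

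A PDE may contain fields, such as a source term, that are fixed, unknown and only finitely smooth. Let $\mathcal B$ be a closed ball in $C^\varsigma(\mathbb T^d;\mathbb R^{p'})$, with $\varsigma>0$ not an integer. Define
$$\mathcal S_{\mathcal B}=\{G(\cdot,f):\ G\in\mathcal S(\mathcal K\times\mathcal B;r,L,\beta),\ f\in\mathcal B\}.$$
Neither $G$ nor $f$ is known to the estimator.

**Theorem 5.4.** *Put $\varsigma'=\varsigma(1-t_0/\beta)$. In both models and for every design on $\mathcal K$,*
$$R_n(\mathcal S_{\mathcal B})\lesssim n^{-2\varsigma'/(2\varsigma'+d)}.$$
*If $t_0=0$ and $\beta<\varsigma$, this order is optimal.*

*Proof.* The Schwarz lemma gives $\|G(a,f)-G(a,f')\|_{L^2}\le(2L/r)\|f-f'\|_\infty$ when $\|f-f'\|_\infty<r$, and otherwise this bound is trivial. Interpolating with the $H^\beta$ bound,
$$\|G(a,f)-G(a,f')\|_{\mathcal Y}\le C\|f-f'\|_\infty^{1-t_0/\beta}.$$
We have $\log N(\varepsilon,\mathcal B,\|\cdot\|_\infty)\lesssim\varepsilon^{-d/\varsigma}$ by [17]. Combining a net for $f$ with a net for $G$ from Proposition 3.1 gives
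$$\log N(\varepsilon,\mathcal S_{\mathcal B},\|\cdot\|_{\infty,\mathcal Y})\lesssim e^{C\omega(1/\varepsilon)}+\varepsilon^{-d/\varsigma'}\lesssim\varepsilon^{-d/\varsigma'}.$$
Apply Lemma 5.1 with $\varepsilon=n^{-\varsigma'/(2\varsigma'+d)}$.

If $\beta<\varsigma$, the operator $G(a,f)=cf^1$ belongs to the class for small $c$. For $t_0=0$, both experiments then reduce to estimating a function in a Hölder ball from white noise of level $\sigma n^{-1/2}$. The classical lower bound $n^{-2\varsigma/(2\varsigma+d)}$ applies. $\square$

## 6 Application to Parametric Elliptic PDEs

We consider two equations, with a scalar or matrix coefficient $a$ and a source $f$:
$$-\nabla\cdot(a\nabla u)+\int_{\mathbb T^d}u=f\quad\text{on }\mathbb T^d,\tag{6.1}$$
$$-\nabla\cdot(a\nabla u)+\lambda u^3=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.\tag{6.2}$$
If $\int f=0$, then (6.1) is the periodic Darcy problem with $\int u=0$. In (6.2), $\Omega\ne\mathbb T^d$ is the interior of a finite union of closed dyadic cubes whose corner coordinates lie in $\mathcal P$, and $u$ is extended by zero. We take $\lambda\ge0$, with $d\le4$ if $\lambda>0$. For uniformly elliptic $a$, each problem has a unique weak solution $u=G(a,f)$ by strong monotonicity.

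**Proposition 6.1.** *Let $\mathcal K'$ be a compact set of pairs $(a,f)$, bounded in $C^\vartheta$, on which $a$ is uniformly elliptic. Then $G\in\mathcal S(\mathcal K';r,L,\beta)$ for some $r$ and $L$. One can take $\beta=1$ for (6.2), and any $\beta<1+\vartheta$ for (6.1). If $f$ is fixed and real analytic, the same holds for $a\mapsto G(a,f)$.*

*Proof.* We use the standard pullback argument for shape holomorphy [9, 12]. Let $\mathcal W=H^1(\mathbb T^d)$ for (6.1) and $\mathcal W=H^1_0(\Omega)$ for (6.2). With $B_v=(D\phi_v)^{-1}$, define $\Phi(a,f,v,u)\in\mathcal W_{\mathbb C}'$ by
$$\langle\Phi,\psi\rangle=\int\big(B_vaB_v^{\mathsf T}\nabla u\cdot\nabla\psi+(N_v(u)-f)\psi\big)\det D\phi_v\,dx.$$
Here $N_v(u)=\int u\det D\phi_v$ for (6.1), and $N_v(u)=\lambda u^3$ for (6.2). The map $\Phi$ is holomorphic for $\|v\|_{\mathcal V}<1$; for $\lambda>0$ this uses $H^1\hookrightarrow L^4$.

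For real $v$, the map $\phi_v$ preserves $\Omega$. A change of variables and uniqueness of weak solutions show that, for real arguments with $a$ elliptic,
$$\Phi(a\circ\phi_v,f\circ\phi_v,v,u)=0\iff u=G(a,f)\circ\phi_v.$$
At $(\bar a,\bar f,0,G(\bar a,\bar f))$, the derivative $\partial_u\Phi$ is coercive and hence invertible. The holomorphic implicit function theorem gives a bounded holomorphic solution $\Gamma(a,f,v)$ on a ball around $(\bar a,\bar f,0)$. By local uniqueness it is real for real arguments, so it satisfies (2.1). Covering $\mathcal K'$ by finitely many of these balls with halved radii gives uniform $r$ and $L$.

The energy estimate bounds $u$ in $H^1$. For (6.1), write a subscript $h$ for translation by $h$. The difference $u_h-u$ solves (6.1) with source $f_h-f+\nabla\cdot((a_h-a)\nabla u_h)$, whose $H^{-1}$ norm is $O(|h|^\vartheta)$. Thus $\|u_h-u\|_{H^1}\lesssim|h|^\vartheta$, which bounds $u$ in $H^\beta$ for $\beta<1+\vartheta$.

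Finally, if $f$ is real analytic, then $v\mapsto f\circ\phi_v$ is holomorphic near zero. We use $\Gamma(a,f\circ\phi_v,v)$ with a smaller $r$. $\square$

**$L^2$-estimation.** The example in [15, Section 6] is (6.1) with a mean-zero source $f\in C^\infty$ and $t_0\in[0,1]$. Its design is that of Assumption 2.2 with $s=\alpha/d$ and $\alpha>3d/2$; we take the mean $a_*$ to be Hölder continuous. For $\alpha>2d+t_0-1$, the rate obtained there is
$$n^{-\frac{2\kappa}{2\kappa+1}+\tau},\qquad\kappa=\frac{\alpha+1-t_0}{2d}-\frac12.$$
Proposition 6.1 and Theorem 5.4, with $\varsigma$ large, give for every $\tau>0$ an estimator with
$$\mathbb E\|\widehat G-G_0\|^2_{L^2(\gamma,\mathcal Y)}\lesssim n^{-1+\tau}.$$
This holds for all $\alpha>d$, and more generally for every design on a bounded, uniformly elliptic subset of a Hölder space. For analytic $f$, Theorem 5.2 gives $n^{-1}e^{C\omega(n)}$. The same conclusions hold for (6.2) with $t_0<1$, which includes Darcy flow on a cube with $f=1$.

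The estimators use only the parameters of the class. There is no conflict with the lower bound of [15], whose supremum includes operators that are not shape holomorphic.

**Uniform recovery.** For analytic $f$, Theorem 5.3 shows that $\varepsilon^{-o(1)}$ exact solutions determine the operator to accuracy $\varepsilon$ on an entire Hölder ball of uniformly elliptic coefficients.

**Scalar quantities of interest.** If $f$ and $\psi$ are real analytic, then $a\mapsto\int G(a,f)\psi$ belongs to a class $\mathcal S$, with extension $\int\Gamma\,(\psi\circ\phi_v)\det D\phi_v$. The same rates therefore hold when only this scalar is observed.

## 7 Conclusion and Further Directions

Joint holomorphy in the input and in deformations of the domain gives minimax risk $n^{-1+o(1)}$, and we have determined the order of the $o(1)$ term. The algebraic exponents of holomorphic operator learning are therefore not a statistical limit for the elliptic problems considered here.

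These results are asymptotic. The ratio $\omega(n)/\log n$ decreases very slowly, the constants depend on $d$ and $\vartheta$, and minimization over a net is not a practical algorithm. It would be useful to know whether standard convolutional neural operators attain the rate. The constant in front of $\omega(n)$ remains open, as do extensions to discontinuous or unbounded inputs and to curved boundaries.

## A Proofs from Section 2

### A.1 Proof of Lemma 2.4

Let $M=m+1$. The levels of all $M$ points sum to at most $2J$, so $M\le2J/\ell_*$. For this construction, number the points $1,\dots,M$ in order of nondecreasing level, and mark the one that was $x_0$. Let $z_i\in2^{-\ell_i}\mathbb Z^d$ be the lower corner of the dyadic cube of level $\ell_i$ containing $x_i$, and put $\theta_i=x_i-z_i$. Distances in this proof are taken in the maximum metric on the torus.

*Parents and scales.* Let $H=K^{-1}\mathbb Z/\mathbb Z$, which contains $\mathcal P$ for large $\ell_*$. The *parent* $z_i'$ of $z_i$ is a nearest element of $H^d\cup\{z_1,\dots,z_{i-1}\}$. Its distance from $z_i$ is $\delta_i\le1/(2K)$. For each coordinate $k$, set
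$$\rho_{ik}=\min\{\delta_i,\operatorname{dist}(z_{ik},H)\}.$$
All points involved lie in $2^{-\ell_i}\mathbb Z^d$. So either $\rho_{ik}=0$, or
$$2^{-j_{ik}}\le\rho_{ik}<2^{1-j_{ik}}\quad\text{for an integer }j_{ik}\in(\ell_*,\ell_i].$$

*A family of small deformations.* Fix a smooth $\chi$ supported in $(-1/2,1/2)^d$ with $\chi(0)=1$. Put $\mu_j=j^{-2}2^{-j}$, and define a vector field $u$ by
$$u_k(x)=\sum_{i:\,\rho_{ik}>0}\xi_{ik}\,\chi\big(2^{j_{ik}}(x-z_i)\big),\qquad|\xi_{ik}|\le\mu_{j_{ik}}.$$
The $i$-th bump vanishes at $z_1,\dots,z_{i-1}$ and on the hyperplanes $\{x_k\in H\}$. In particular $u\in\mathcal V$, and $u=0$ on $H^d$.

If $i<i'$ and $j_{ik}=j_{i'k}=j$, then $\operatorname{dist}(z_i,z_{i'})\ge\delta_{i'}\ge2^{-j}$. Thus bumps of the same scale in $u_k$ have disjoint supports. It follows that
$$\|u\|_K\le C\sum_{j>\ell_*}j^{-2}\le C/\ell_*.$$
For large $\ell_*$, the field $u$ is therefore $1$-Lipschitz, and $\phi_u^{-1}=\phi_v$ for some $v\in\mathcal V$ with $\|v\|_K\le2C/\ell_*$. Put $y_i=\phi_u(z_i)$ and $y_i'=\phi_u(z_i')$. Then $x_i=y_i+v(y_i)+\theta_i$, which is (2.2).

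*Choosing the coefficients.* If $\rho_{ik}=\delta_i$, let $b_{ik}=y'_{ik}$. Otherwise let $b_{ik}$ be an element of $H$ nearest to $z_{ik}$. In both cases $b_{ik}$ depends only on coefficients with first index below $i$. If $\rho_{ik}>0$, the same is true of $y_{ik}-\xi_{ik}$. We can therefore choose the coefficients successively so that
$$y_{ik}-b_{ik}\in\mu_{j_{ik}}\mathbb Z\qquad\text{whenever }\rho_{ik}>0.$$

Since $u$ is $1$-Lipschitz and $u_k$ vanishes on $\{x_k\in H\}$, we have in all cases
$$\operatorname{dist}(y_{ik},b_{ik})\le2\rho_{ik},\qquad\operatorname{dist}(b_{ik},y'_{ik})\le4\delta_i\le2/K.$$
Given $y_i'$, there are thus at most six possibilities for $b_{ik}$. There are at most $1+\ell_i(8\ell_i^2+1)\le10\ell_i^3$ possibilities for $y_{ik}-b_{ik}$. Hence, given $y_i'$ and $\ell_i$, the point $y_i$ lies in a fixed set of at most $(60\ell_i^3)^d$ points.

*Counting up to relabelling.* The parent relation defines a forest with roots $H^d$. Join the roots, in a fixed order, to one extra vertex, and order the children of every other vertex arbitrarily. This gives a plane tree with $K^d+M$ edges. There are at most $4^{K^d+M}$ such trees.

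List the $M$ points in depth-first order. The multiset of labelled points $y_i$, with its mark, is determined by the tree and the following data:

- the position of the mark and the components, with at most $Mp^M$ choices;
- the sequence of levels, with at most $\binom{2J}M$ choices;
- the successive positions $y_i$, with at most $\prod_i(60\ell_i^3)^d\le\big(60(2J/M)^3\big)^{dM}$ choices, by the inequality of arithmetic and geometric means.

For each $M$ this gives at most $4^{K^d}(2eJ/M)^{CM}$ multisets. The function $M\log(2eJ/M)$ increases for $M\le2J$, so it is at most $(2J/\ell_*)\log(e\ell_*)$. Let $\mathcal R$ contain one ordering of each multiset, with the marked point first. Summing over $M\le2J/\ell_*$ gives the stated bound.

Finally, $\mathbf y$, $v$ and the permutation depend only on the labels and on the dyadic cubes containing the $x_i$. This proves measurability. $\square$

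### A.2 Proof of Lemma 2.5

We first record a cone estimate. Let $v\in\mathcal V_{\mathbb C}$ with $\|v\|_{\mathcal V}\le1/2$ and $\|\operatorname{Im}v\|_{\mathcal V}\le\rho$. Let $\theta\in\mathbb C^d$ and $z=\phi_v(x)-\phi_v(x')-\theta$. Then
$$|\operatorname{Re}z|_{\mathbb T}\ge\tfrac12|x-x'|_{\mathbb T}-|\theta|,\qquad|\operatorname{Im}z|\le\rho|x-x'|_{\mathbb T}+|\operatorname{Im}\theta|.$$
Consequently,
$$|\operatorname{Im}z|\le2\rho\big(|\operatorname{Re}z|_{\mathbb T}+|\theta|\big)+|\operatorname{Im}\theta|.\tag{A.1}$$

Choose $0<\eta\le r/2$ so that $(e^{4\pi\sqrt d\,\eta}-1)(R+1)\le r/8$. Take $\ell_*$ so large that $\|\Sigma_K\bar a-\bar a\|_\infty\le r/8$. Fix real $w,v,\theta_i$ as in the lemma. For complex $t$ with $|t|<2$, define
$$q_t=\Sigma_K\bar a+tw,\qquad\Psi_{i,t}(x)=\varphi_{\ell_i}\big(\phi_{tv}(x)-\phi_{tv}(y_i)-t\theta_i\big).$$

*The background.* Bernstein's inequality and Taylor's formula give
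$$|q(x+z)-q(x)|\le\big(e^{2\pi\sqrt dK|z|}-1\big)\|q\|_\infty,\qquad z\in\mathbb C^d,$$
for each component of $q\in(\mathcal T_K)_{\mathbb C}$. Hence $q_t\circ\phi_{tv}$ is holomorphic in $t$, and
$$\|q_t\circ\phi_{tv}-\bar a\|_\infty\le r/8+r/4+r/8=r/2.$$

*The Gaussians.* Apply (A.1) with $\rho=1/8$ to the argument $z$ of $\varphi_{\ell_i}$. It gives $|\operatorname{Im}z|^2\le\frac18|\operatorname{Re}z|_{\mathbb T}^2+C4^{-\ell_i}$. Therefore
$$|\Psi_{i,t}(x)|\le C2^{d\ell_i}\sum_{j\in\mathbb Z^d}\exp\big(-\tfrac78\pi4^{\ell_i}|\operatorname{Re}z-j|^2\big)\le C2^{d\ell_i}.$$

*The extension.* The function
$$h(t)=\frac1{m!}\int D_a^m\Gamma(q_t\circ\phi_{tv},tv)\big[\Psi_{1,t}\mathbf e_{\iota_1},\dots,\Psi_{m,t}\mathbf e_{\iota_m}\big]\,\Psi_{0,t}\,\det D\phi_{tv}\,dx$$
is holomorphic for $|t|<2$. Cauchy's estimate on a polydisc bounds the multilinear norm of $D_a^m\Gamma$ by $L(2m/r)^m\le L\,m!\,(2e/r)^m$. Since $\sum_{i=0}^m\ell_i\le2J$ and $m\le J$, we obtain $|h(t)|\le e^{CJ}$.

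For real $t$, differentiating (2.1) in $a$ gives
$$D_a^m\Gamma(q_t\circ\phi_{tv},tv)[\psi_1\circ\phi_{tv},\dots,\psi_m\circ\phi_{tv}]=D^mG(q_t)[\psi_1,\dots,\psi_m]\circ\phi_{tv}.$$
Moreover, $\Psi_{i,t}=\varphi_{\ell_i}(\cdot-y_i-t\zeta_i)\circ\phi_{tv}$. A change of variables now shows that
$$h(t)=F(tw,\mathbf y+t\zeta),\qquad-2<t<2.$$

Let $\Pi_{\mathbf y}$ be the Taylor polynomial of degree $T$ at the origin of the smooth function $(w,\zeta)\mapsto F(w,\mathbf y+\zeta)$. It does not depend on how $\zeta$ is represented in (2.2). By the last identity, $\Pi_{\mathbf y}(w,\zeta)$ is the Taylor polynomial of $h$ of degree $T$, evaluated at $t=1$. Cauchy's estimate bounds the remainder by $e^{CJ}\sum_{j>T}2^{-j}=e^{CJ}2^{-T}$. $\square$

## B Proofs from Section 3

### B.1 Proof of Lemma 3.2

(i) Define
$$\Gamma_\nu(a,v)=\int\prod_{j=1}^m\Theta\Big(\phi_v(x_j)-\phi_v(x_{j-1})-\frac{\nu_j}S\mathbf e_1\Big)\prod_{j=0}^ma(x_j)\det D\phi_v(x_j)\,dx_0\cdots dx_m.$$
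This function is entire, and the identity $\Gamma_\nu(a\circ\phi_v,v)=g_\nu(a)$ is a change of variables.

For real numbers $x,y$ with $|y|\le1/4$,
$$|\cos\pi(x+iy)|^2=1-\sin^2\pi x+\sinh^2\pi y\le\exp\big(-4|x|_{\mathbb T}^2+16y^2\big).$$
Let $z$ be an argument of $\Theta$ in the integral. Then $|\operatorname{Im}z|\le2\rho\le1/4$. With $X=S|\operatorname{Re}z|_{\mathbb T}$ and $Y=S|\operatorname{Im}z|$, we obtain
$$|\Theta(z)|\le\exp(\pi Y-4X^2+16Y^2).$$
The shift $\nu_j\mathbf e_1/S$ is real, so (A.1) gives $Y\le X/4+2\rho A$. The exponent is thus at most
$$\tfrac\pi4X-2X^2+2\pi\rho A+128\rho^2A^2\le C(1+\rho^2A^2).$$
The remaining factors contribute at most $C^{m+1}$.

(ii) The kernel in (3.1) is a trigonometric polynomial of degree at most $4S^2$ in each scalar variable. So $g_\nu(a)$ depends only on the first $N_1=(8S^2+1)^d\le m^C$ Fourier coefficients of $a$.

Put $t_j=\nu_1+\dots+\nu_j$ for $0\le j\le m$. Let $a_\nu$ be the Fourier truncation, to these $N_1$ coefficients, of the sum of unit point masses at the points $t_j\mathbf e_1/S$. For an integer $t$, the value $\Theta(t\mathbf e_1/S)$ is one if $S$ divides $t$, and zero otherwise. Since $S>(m+1)A$, the number $g_{\nu'}(a_\nu)$ counts the sequences $(i_0,\dots,i_m)\in\{0,\dots,m\}^{m+1}$ with
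$$t_{i_j}-t_{i_{j-1}}=\nu'_j,\qquad j=1,\dots,m.$$
Such a sequence is strictly increasing. This forces $i_j=j$ for all $j$, and then $\nu'=\nu$. Hence $g_{\nu'}(a_\nu)=\mathbf 1_{\{\nu'=\nu\}}$.

Let $g=\sum_\nu h_\nu g_\nu$ and $Q(c)=g\big(a_*+\sum_{j\le N_1}c_j\lambda_je_j\big)$. This is a polynomial of degree at most $m+1$ on $\mathbb R^{N_1}$. Its $L^2$ norm for the uniform probability measure on $[-1,1]^{N_1}$ is $\|g\|_{L^2(\gamma)}$. We have
$$h_\nu=g(a_\nu)=Q(c^\nu),\qquad c_j^\nu=\lambda_j^{-1}\langle a_\nu-a_*,e_j\rangle,\qquad|c_j^\nu|\le m^C.$$

The orthonormal Legendre polynomial of degree $j$ is bounded by $(4U)^j$ on $[-U,U]$ for $U\ge1$. The tensor Legendre expansion of $Q$ has at most $(N_1+1)^{m+1}$ terms, each with coefficient at most $\|g\|_{L^2(\gamma)}$ in modulus. Thus $|h_\nu|\le m^{Cm}\|g\|_{L^2(\gamma)}$. Summing over the $A^m\le m^m$ words completes the proof. $\square$
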